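# Uncoordinated Exploration for Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pure exploration by $M$ experimenters who have private questions and separate budgets but pool their data. Rules that are optimal for a lone experimenter can then reduce everyone's error exponent by a factor close to $M$. We prove that cost-aware information-directed selection (IDS) avoids this loss without any exchange of questions. If each experimenter runs the algorithm of Liu, You and Qin (2026) as though the pooled data were her own, the posterior error exponents converge almost surely to the budget-weighted Nash bargaining solution. No adaptive planner can Pareto-improve on this limit, and no group gains by leaving with its budget. We also prove a converse. Among rules that react to the current pooled allocation and never pay for an irrelevant arm, IDS is essentially the only one whose steady states are always efficient. Finally, for Gaussian rewards, a discounted form of IDS satisfies finite-time versions of the guarantees. Its error terms do not depend on the number of experimenters, the questions or the structure.

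## 1 Introduction

The theory of pure exploration describes one experimenter with one question. Data, however, are often shared. Product teams use a common control arm, laboratories publish their measurements, and users of a model leaderboard pay for the comparisons that interest them. Each sample is bought for one question and then informs all the others. A participant who maximizes her own information per unit cost ignores this benefit, so an arm that is second best for everyone may never be pulled. A planner could correct this, but would need to know all the questions.

For a single question, the optimal error exponent and algorithms attaining it are well understood (Garivier and Kaufmann 2016, Degenne et al. 2019, Russo 2020, Degenne and Serré 2026). IDS is among the simplest such rules (You et al. 2023, Qin and Russo 2024, Qin and You 2025). Liu, You and Qin (2026) prove that the Pitfall-Adapted Nomination (PAN) algorithm with cost-aware IDS is optimal in structured bandits.

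Work with several learners mostly provides communication or a planner (Hillel et al. 2013, Réda et al. 2022, Hedman 2026). In particular, Baek and Farias (2021) use a central policy to reach a Nash bargaining solution for regret. Other work studies free riding, learning traps and incentives to share (Bolton and Harris 1999, Liang and Mu 2020, Barnea et al. 2026, Hakim et al. 2026).

We ask whether any sampling rule stays efficient when its users know nothing about one another. The answer comes from a formula of Liu, You and Qin. In cost coordinates, IDS spends in the proportions $\boldsymbol w\circ\nabla\log D(\boldsymbol w)$, where $\boldsymbol w$ is the current allocation and $D$ is the user's information rate. Adding these vectors over users gives the IDS rule for the geometric mean of their information rates, an objective that none of them knows.

**Contributions.** We obtain three results.

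First, unmodified PAN on pooled data attains the Nash bargaining exponents (Theorem 2). The order of turns is arbitrary, provided that the spending shares converge. For $M=1$ this gives the optimality theorem of Liu, You and Qin without a finite convex decomposition of the alternatives and without differentiability. We keep two of their ideas, a Kullback–Leibler potential and the finiteness of the set of facewise optimal values. A martingale identity replaces their differential inclusion.

Second, efficiency characterizes IDS (Theorem 3). Many rules are optimal for one experimenter, so single-question theory gives no reason to prefer the IDS formula. With shared data the formula is forced. The proof assumes no continuity or symmetry of the rule.

Third, a discounted form of IDS has finite-time guarantees, even when some participants behave arbitrarily (Theorem 4). Under a suitable order of turns, it answers all questions at the optimal total cost, and no group pays more than it would need on its own, to first order (Corollary 1).

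The economic ideas are borrowed. The link between the Nash product, Lindahl equilibrium and the core is known (Foley 1970, Fain et al. 2016), as is cost sharing by dual prices (Owen 1975). Product criteria and multiplicative updates are classical in optimal design (Läuter 1974, Silvey et al. 1978). The closest dynamic result is that of Brandl et al. (2022), who interpret the algorithm of Cover (1984) as proportional spending by donors with linear utilities. Brandt et al. (2023) and Tao and Zheng (2025) study spending dynamics for other utility classes. In those models, utilities are known and contributions are divisible and can be revised. Here the objectives are nonsmooth and must be learned, and each contribution is one random pull that cannot be withdrawn.

## 2 Problem Formulation

There are $K$ arms and an unknown instance $\boldsymbol\theta\in\Theta\subset\mathbb R^d$. Pulling arm $i$ costs $C_i(\boldsymbol\theta)$. It returns an independent draw from $P_{\boldsymbol\theta,i}$, which has density $\exp\{\eta_i(\boldsymbol\theta)\tau(y)-A(\eta_i(\boldsymbol\theta))\}$ with respect to a fixed measure. We write $\Delta_K$ for the probability simplex and $\circ$ for the coordinatewise product.

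**Assumption 1.** *The set $\Theta$ is compact. Each $\eta_i$ is continuous, with values in the interior of the natural parameter space. Each $C_i$ is a known continuous function with values in $[c_{\min},c_{\max}]\subset(0,\infty)$.*

Experimenter $m\in[M]$ has a measurable question $\mathcal I_m$ and a prior $\Pi^m$. Her alternative set is $\mathrm{Alt}_m(\boldsymbol\theta)\triangleq\{\boldsymbol\vartheta\in\Theta:\mathcal I_m(\boldsymbol\vartheta)\ne\mathcal I_m(\boldsymbol\theta)\}$. At the true instance we write $\mathrm{Alt}_m$.

**Assumption 2.** *Each $\mathrm{Alt}_m$ is nonempty, and every $\boldsymbol\vartheta$ in its closure has $P_{\boldsymbol\vartheta,i}\ne P_{\boldsymbol\theta,i}$ for some $i$.*

**Assumption 3.** *The instance $\boldsymbol\theta$ is in the support of $\Pi^m$. Every open set that meets $\mathrm{Alt}_m$ meets it in a set of positive $\Pi^m$-mass.*

**Pooled sampling.** After $n$ rounds, the turn goes to some experimenter $m_n$. She chooses an arm $I_{n+1}$ and pays for it. Everyone sees the arm and the observation.

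Let $N_{n,i}$ be the pooled counts, $B_n\triangleq\sum_iN_{n,i}C_i(\boldsymbol\theta)$ the total spending, and $B_{m,n}$ the part paid by $m$. The *shares converge* to $\boldsymbol b\in\Delta_M$ if $B_{m,n}/B_n\to b_m$ for all $m$. For positive $\boldsymbol b$, this holds if the turn always goes to the experimenter with the smallest $B_{m,n}/b_m$.

**Error exponents.** Let $\Pi^m_n$ be the posterior obtained from $\Pi^m$ and the likelihood of the pooled observations. Define

$$E_{m,n}\triangleq-\frac1{B_n}\log\Pi^m_n(\mathrm{Alt}_m),\qquad w_{n,i}\triangleq\frac{N_{n,i}C_i(\boldsymbol\theta)}{B_n}.$$

The information that a spending vector $\boldsymbol x\in\mathbb R^K_{\ge0}$ gives experimenter $m$ is

$$D_m(\boldsymbol x)\triangleq\inf_{\boldsymbol\vartheta\in\mathrm{Alt}_m}\langle\boldsymbol x,\boldsymbol g(\boldsymbol\vartheta)\rangle,\qquad g_i(\boldsymbol\vartheta)\triangleq\frac{\mathrm{KL}(P_{\boldsymbol\theta,i}\|P_{\boldsymbol\vartheta,i})}{C_i(\boldsymbol\theta)}.$$

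This function is concave, nondecreasing, Lipschitz and homogeneous of degree one. By Assumption 2, it is positive when all coordinates are positive.

**The benchmark.** For $\boldsymbol b\in\Delta_M$, the Nash product is

$$W_{\boldsymbol b}(\boldsymbol w)\triangleq\prod_{m:b_m>0}D_m(\boldsymbol w)^{b_m}.$$

It is continuous and concave. Let $\boldsymbol w^*$ maximize it on $\Delta_K$, and set $\Gamma^*_m(\boldsymbol b)\triangleq D_m(\boldsymbol w^*)$ for $b_m>0$. These values do not depend on the maximizer, because the logarithm is strictly concave.

**Theorem 1.** *Under Assumptions 1–3, every adaptive sampling rule satisfies, almost surely, $E_{m,n}-D_m(\boldsymbol w_n)\to0$ for all $m$, and*

$$\limsup_{n\to\infty}\sum_{m:b_m>0}b_m\frac{E_{m,n}}{\Gamma_m^*(\boldsymbol b)}\le1\qquad\text{for all }\boldsymbol b\in\Delta_M.\tag{1}$$

Thus even a planner who knows all the questions cannot raise one exponent above the benchmark without lowering another.

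The same inequality covers groups. A group $S$ that leaves keeps the fraction $b(S)=\sum_{m\in S}b_m$ of the budget. Its members then obtain exponents $b(S)E_{m,n}$ per unit of the original budget. By (1), the budget-weighted average over $S$ of the ratios $b(S)E_{m,n}/\Gamma^*_m(\boldsymbol b)$ is asymptotically at most one. So the benchmark lies in the *core*: no group can make one member better off without making another worse off.

## 3 The Algorithm

Each experimenter uses the cost-aware PAN algorithm of Liu, You and Qin. We state its detection step directly over the alternative set. Different experimenters may use different estimators, and all ties are broken measurably.

**Assumption 4.** *Each estimator $\boldsymbol\theta^m_n\in\Theta$ converges to $\boldsymbol\theta$ almost surely if all counts tend to infinity.*

**Algorithm 1 (PAN on pooled data).** If $\sqrt{\lfloor n/K\rfloor}\in\mathbb Z$, the round is forced and arm $1+(n\bmod K)$ is pulled. Otherwise experimenter $m=m_n$ takes three steps.

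1. *Estimation.* Compute $\boldsymbol\theta^m_n$ from the pooled data.
2. *Detection.* Choose $\boldsymbol\vartheta_n$ to minimize $\sum_iN_{n,i}\mathrm{KL}(P_{\boldsymbol\theta_n^m,i}\|P_{\boldsymbol\vartheta,i})$ over the closure of $\mathrm{Alt}_m(\boldsymbol\theta^m_n)$.
3. *Selection.* Pull arm $i$ with probability proportional to $N_{n,i}\hat g_{n,i}$, where
$$\hat g_{n,i}\triangleq\mathrm{KL}(P_{\boldsymbol\theta_n^m,i}\|P_{\boldsymbol\vartheta_n,i})/C_i(\boldsymbol\theta^m_n).$$
If all these weights vanish, pull any arm.

These steps do not use $M$, the shares or anyone else's question.

**Theorem 2.** *Under Assumptions 1–4, suppose that every experimenter follows Algorithm 1. Almost surely on the event that the shares converge to some, possibly random, $\boldsymbol b$,*

$$\lim_{n\to\infty}-\frac1{B_n}\log\Pi^m_n(\mathrm{Alt}_m)=\Gamma^*_m(\boldsymbol b)\qquad\text{for every }m\text{ with }b_m>0.$$

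## 4 Dynamics of the Pooled Allocation

### 4.1 Logarithmic Coordinates

Let $q_{n,i}$ be the probability of pulling arm $i$, given the history and $m_n$. For $n\ge K$, put

$$\bar c_n\triangleq\sum_iq_{n,i}C_i(\boldsymbol\theta),\qquad\alpha_n\triangleq\frac{\bar c_n}{B_n},\qquad\rho_{n,i}\triangleq\frac{q_{n,i}}{\alpha_nN_{n,i}}.$$

On a non-forced round with $\hat{\boldsymbol g}_n\ne\boldsymbol0$, we have $\alpha_n=\langle\boldsymbol w_n,\hat{\boldsymbol g}_n\rangle/\langle\boldsymbol N_n,\hat{\boldsymbol g}_n\rangle$. Hence

$$\boldsymbol\rho_n=\frac{\hat{\boldsymbol g}_n}{\langle\boldsymbol w_n,\hat{\boldsymbol g}_n\rangle}.\tag{2}$$

**Lemma 1.** *Almost surely, for every $i$, the sequence $\log w_{n,i}-\sum_{k=K}^{n-1}\alpha_k(\rho_{k,i}-1)$ has a finite limit.*

When the estimate is exact, $\boldsymbol\rho_n$ is a supergradient of $\log D_{m_n}$. Each experimenter therefore moves $\log\boldsymbol w_n$ along her own logarithmic gradient, by a step proportional to what she spends.

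### 4.2 Steady States and the Uniqueness of IDS

We now ask which other rules could be efficient. It suffices to test them on a simple model. Take an unstructured unit-variance Gaussian bandit in which $\Theta$ is a box, and fix an interior $\boldsymbol\theta$ and the costs. Consider all questions that satisfy Assumption 2. A question *ignores* arm $i$ if its information function $D$ does not depend on $x_i$.

A *protocol* assigns to each question an arbitrary map $\boldsymbol\sigma:\operatorname{int}\Delta_K\to\Delta_K$. The vector $\boldsymbol\sigma(\boldsymbol w)$ says how the experimenter divides her spending at pooled allocation $\boldsymbol w$, once $\boldsymbol\theta$ has been learned. Examples include sampling from her own optimal design, tracking that design, greedy selection and top-two selection. IDS is the protocol

$$\boldsymbol h(\boldsymbol w)=\frac{\boldsymbol w\circ\nabla D(\boldsymbol w)}{D(\boldsymbol w)},$$

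with a minimizing $\boldsymbol g(\boldsymbol\vartheta)$ in place of the gradient at a kink.

A population has mean dynamics $\dot{\boldsymbol w}=\sum_mb_m\boldsymbol\sigma_m(\boldsymbol w)-\boldsymbol w$. We consider two properties of a protocol.

- *Relevance.* If a question ignores arm $i$, then $\sigma_i\equiv0$.
- *Efficiency.* If a finite population with positive shares has an interior rest point $\boldsymbol w$, then no $\boldsymbol v\in\Delta_K$ has $D_m(\boldsymbol v)>D_m(\boldsymbol w)$ for all its members.

The second property is necessary for the mean dynamics to approach the Pareto frontier from every interior start.

**Theorem 3.** *IDS is relevant and efficient. Conversely, let $K\ge4$ and let a protocol be relevant and efficient. Take any question and any interior $\boldsymbol w$ at which its $D$ is differentiable.*

*(a) If the question ignores some arm, then $\boldsymbol\sigma(\boldsymbol w)=\boldsymbol h(\boldsymbol w)$.*

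*(b) In every case, $\boldsymbol h(\boldsymbol w)-\boldsymbol w$ is a nonnegative multiple of $\boldsymbol\sigma(\boldsymbol w)-\boldsymbol w$.*

So wherever IDS moves the allocation, an efficient and relevant protocol moves it in the same direction. It can differ only in speed, and only for questions that involve every arm. The hypotheses do not mention fairness, yet they lead to the rule that selects the Nash solution. Some restriction on memory is needed, since experimenters could otherwise encode their questions in their pulls.

## 5 Convergence Analysis

### 5.1 Almost Sure Convergence

**Lemma 2.** *In the setting of Theorem 2, almost surely on the event that the shares converge to $\boldsymbol b$, the following holds for all $\boldsymbol v\in\Delta_K$ and $0<c<W_{\boldsymbol b}(\boldsymbol v)$. There are $\kappa>0$ and $e_s\to0$ such that*

$$\mathrm{KL}(\boldsymbol v\|\boldsymbol w_t)\le\mathrm{KL}(\boldsymbol v\|\boldsymbol w_s)-\kappa\log(t/s)+e_s$$

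*whenever $s$ is large, $t\ge s$, and $W_{\boldsymbol b}(\boldsymbol w_k)\le c$ for $s\le k<t$.*

Appendix C applies this lemma twice. Taking $\boldsymbol v=\boldsymbol w^*$ shows that the Nash product approaches its maximum infinitely often. Taking $\boldsymbol v$ near the start of a supposed descent shows that it cannot keep falling back.

### 5.2 Finite-Time Guarantees

Lemma 2 measures progress in logarithmic time. To obtain a polynomial rate, we apply IDS to recent spending.

In this subsection, rewards are unit-variance Gaussian with mean vector $\boldsymbol\mu(\boldsymbol\theta)$, the costs are known constants $C_i\ge1$, and Assumptions 1–2 hold. The structure and the questions are otherwise arbitrary. Write $\|\boldsymbol a\|_{\boldsymbol u}^2\triangleq\sum_iu_ia_i^2/(2C_i)$.

In round $t=1,2,\dots$, the experimenter with the turn publicly pledges one unit of budget to an arm $J_t$. Fix $\gamma\in(0,1/2]$ and $\delta_0\in(0,1)$, and let $L_t\triangleq\log(32Kt^2/\delta_0)$.

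**Algorithm 2 (discounted IDS).** In round $t$, define

$$\boldsymbol X_t=\sum_{s<t}\boldsymbol e_{J_s}+2\gamma t\,\mathbf 1,\qquad\boldsymbol x_t=\sum_{s<t}(1-\gamma)^{t-s}\boldsymbol e_{J_s},\qquad\boldsymbol u_t=\gamma(\boldsymbol x_t+2\cdot\mathbf 1).$$

1. *Sampling.* Each arm is pulled until $N_{t,i}=\lceil X_{t,i}/C_i\rceil$. Let $\hat{\boldsymbol\mu}_t$ be the empirical means and $r_{t,i}=\sqrt{2L_t/N_{t,i}}$.
2. *Estimation and detection.* Let $\hat{\boldsymbol\theta}_t$ minimize $\|\boldsymbol\mu(\cdot)-\hat{\boldsymbol\mu}_t\|_{\boldsymbol u_t}$ over $\Theta$. Let $\boldsymbol\vartheta^m_t$ minimize it over the closure of $\mathrm{Alt}_m(\hat{\boldsymbol\theta}_t)$.
3. *Selection.* If $m$ has the turn, she chooses $J_t=i$ with probability proportional to $u_{t,i}g^m_{t,i}$, where
$$g^m_{t,i}=\frac{\big(|\mu_i(\hat{\boldsymbol\theta}_t)-\hat\mu_{t,i}|+|\mu_i(\boldsymbol\vartheta^m_t)-\hat\mu_{t,i}|+r_{t,i}\big)^2}{2C_i}.$$

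The discounted update is a sampled relative of Soft-Bayes (Orseau et al. 2017). Optimistic divergences were used by Degenne et al. (2019). The term $2\gamma t\,\mathbf 1$ serves as forced exploration, and the total cost by round $T$ is at most $(1+2K\gamma)T+\sum_iC_i$.

Let $Z_{m,T}\triangleq D_m(\boldsymbol C\circ\boldsymbol N_T)$ be the information collected for experimenter $m$. For a group $S$, let $\Gamma_S\triangleq\max_{\boldsymbol v\in\Delta_K}\min_{m\in S}D_m(\boldsymbol v)$, and put $\Gamma\triangleq\Gamma_{[M]}$. Finally, set

$$\varepsilon_T\triangleq2K\gamma+\frac1{\gamma T}\log\frac{2K}{\gamma\delta_0},\qquad R_T\triangleq3\sqrt{KL_T\log(eT/\gamma)}.$$

**Theorem 4.** *With probability at least $1-\delta_0$, the following statements hold for all $T$.*

*(a) Suppose that in each round $t\le T$, given the past, experimenter $m$ gets the turn with probability at least $b_m$ and then follows Algorithm 2. All other pledges may be arbitrary. Then*

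$$\sum_mb_m\frac{T\,D_m(\boldsymbol v)}{\big(\sqrt{Z_{m,T}}+R_T\big)^2}\le1+\varepsilon_T\qquad\text{for all }\boldsymbol v\in\Delta_K.\tag{3}$$

*(b) Suppose that everyone follows Algorithm 2 and the turn goes to a minimizer of $\langle\boldsymbol u_t,\boldsymbol g^m_t\rangle$. Let $T_S$ be the amount pledged by a nonempty group $S$ in the first $T$ rounds. Then, for all $m$ and $S$,*

$$\sqrt{Z_{m,T}}\ge\sqrt{\frac{T\Gamma}{1+\varepsilon_T}}-R_T,\qquad\sqrt{T_S}\le(1+\varepsilon_T)\sqrt{\frac{T\Gamma}{\Gamma_S}}+\frac{R_T}{\sqrt\Gamma}.$$

Inequality (3) is a finite-time core guarantee. Whatever design $\boldsymbol v$ a group $S$ might buy with its own budget, some member already has

$$\sqrt{Z_{m,T}}\ge\sqrt{b(S)\,T\,D_m(\boldsymbol v)/(1+\varepsilon_T)}-R_T.$$

The schedule in (b) compares one number per experimenter. It requires no description of the questions.

**Remark 1 (the rate).** For $T\ge4K$, the choice $\gamma=(KT)^{-1/2}$ makes $\varepsilon_T$ of order $\sqrt{K/T}$, up to a logarithm. This order is necessary when turns are drawn from an unknown $\boldsymbol b$, even for a planner who sees each arriving question. Take unit costs and let question $i$ be the sign of $\mu_i$. As the means grow, (3) with error $\varepsilon$ requires $N_{T,i}\ge b_iT/(1+\varepsilon)$. With at most $(1+\varepsilon)T$ pulls, this gives $\|\boldsymbol N_T/T-\boldsymbol b\|_1\le3\varepsilon$. Learning a distribution on $K$ points to this accuracy needs order $K/\varepsilon^2$ draws (see Canonne 2020).

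For fixed confidence $\delta$, put $\ell=\log(1/\delta)$. An experimenter announces an answer once the set

$$\big\{\boldsymbol\vartheta\in\Theta:\|\boldsymbol\mu(\boldsymbol\vartheta)-\hat{\boldsymbol\mu}_T\|_{\boldsymbol C\circ\boldsymbol N_T}\le\sqrt\ell+2\sqrt{KL_T}\big\}\tag{4}$$

is nonempty and all its points give that answer. Everyone stays in the schedule until all have announced.

**Corollary 1.** *With probability at least $1-\delta$, no announced answer is wrong. Use the schedule of Theorem 4(b) with $\gamma=\ell^{-1/2}$, and let $\delta\to0$ with $\delta_0$ fixed. With probability at least $1-\delta_0$, all answers are announced at total cost at most $(1+o(1))\ell/\Gamma$, and every group $S$ pledges at most $(1+o(1))\ell/\Gamma_S$.*

To first order, $\ell/\Gamma$ and $\ell/\Gamma_S$ are the change-of-measure lower bounds on expected cost for the whole population and for $S$ alone.

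## 6 Examples

Both examples have unit-variance Gaussian arms $0,1,\dots,M$, unit costs and equal shares.

**A shared control.** Experimenter $m$ asks whether arm $m$ beats arm $0$. If the gap is $\Delta_m$, then $D_m(\boldsymbol w)=\tfrac12\Delta_m^2/(w_0^{-1}+w_m^{-1})$. Alone, she would split her budget evenly between the two arms. If everyone does so, her exponent is $\Delta_m^2/(4M+4)$.

Under IDS she pulls the control with probability $N_{n,m}/(N_{n,0}+N_{n,m})$. The Nash product is maximized at $w_0=1/(1+\sqrt M)$, with the rest divided equally. Her exponent is therefore $\Delta_m^2/(2(1+\sqrt M)^2)$, almost twice as large for large $M$. This is the square-root allocation of Dunnett (1955), reached without anyone knowing $M$.

**A loss of order $M$.** Experimenter $m$ asks whether $\max(\theta_0,\theta_m)>0$. Let $\theta_m=\sqrt2$ for $m\ge1$ and $\theta_0=\sqrt{2p}$, where $1/M<p<1$. Then $D_m(\boldsymbol w)=w_m+pw_0$.

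Her own optimal design uses only arm $m$, as does her best response to any behavior of the others. If all use these designs, each exponent is $1/M$. The Nash product is maximized at $w_0=1$, so Algorithm 1 gives everyone exponent $p$. The ratio tends to $M$ as $p\to1$.

## 7 Conclusion

Cost-aware IDS turns separate purchases of data into an efficient joint experiment from which no group gains by leaving. Within a broad class of rules, it is essentially the only one that does so. Discounting gives finite-time guarantees whose error terms are independent of the number of users.

The results have two main limits. They assume common arm costs, and efficiency with private costs may require trade between experimenters. They also treat IDS as a convention that participants follow. As the second example shows, an individual can gain by deviating while keeping access to the data. We leave open how much efficiency can be retained when restricted access is used to deter such deviations.

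# Appendix

## A Proof of Theorem 1

**Posterior exponents.** Let $S_{n,i}$ be the sum of the centered sufficient statistics observed from arm $i$. The likelihood ratio of $\boldsymbol\vartheta$ to $\boldsymbol\theta$ is

$$\exp\Big\{-B_n\langle\boldsymbol w_n,\boldsymbol g(\boldsymbol\vartheta)\rangle+\sum_i\big(\eta_i(\boldsymbol\vartheta)-\eta_i(\boldsymbol\theta)\big)S_{n,i}\Big\}.$$

The martingale strong law gives $S_{n,i}=o(n)$ almost surely, and the $\eta_i$ are bounded. Therefore

$$\Pi^m_n(\mathrm{Alt}_m)=e^{o(n)}\,\frac{\int_{\mathrm{Alt}_m}e^{-B_n\langle\boldsymbol w_n,\boldsymbol g\rangle}\,d\Pi^m}{\int_\Theta e^{-B_n\langle\boldsymbol w_n,\boldsymbol g\rangle}\,d\Pi^m}.$$

Fix $\epsilon>0$. Cover the closure of $\mathrm{Alt}_m$ by finitely many open balls centered in $\mathrm{Alt}_m$, on each of which every $g_i$ varies by at most $\epsilon$. By Assumption 3, each ball meets $\mathrm{Alt}_m$ in mass at least some $p>0$. The numerator thus lies between $pe^{-B_n(D_m(\boldsymbol w_n)+\epsilon)}$ and $e^{-B_nD_m(\boldsymbol w_n)}$.

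Since $\boldsymbol g(\boldsymbol\theta)=\boldsymbol0$, the denominator lies between $p'e^{-B_n\epsilon}$ and $1$ for some $p'>0$. As $B_n\ge c_{\min}n$ and $\epsilon$ is arbitrary, $E_{m,n}-D_m(\boldsymbol w_n)\to0$.

**The upper bound.** For $\boldsymbol v\in\Delta_K$ and $t\in[0,1)$, concavity of each $D_m$ and optimality of $\boldsymbol w^*$ give

$$\sum_{m:b_m>0}b_m\log\big(1-t+tD_m(\boldsymbol v)/\Gamma^*_m(\boldsymbol b)\big)\le0.$$

Differentiating at $t=0$ yields $\sum_mb_mD_m(\boldsymbol v)/\Gamma_m^*(\boldsymbol b)\le1$. Taking $\boldsymbol v=\boldsymbol w_n$ proves (1). ∎

## B Proof of Lemma 1

All counts equal one at time $K$ and tend to infinity by forced exploration. We have

$$\sum_{k=K}^{n-1}\frac{\mathbb 1\{I_{k+1}=i\}}{N_{k,i}}=\sum_{j=1}^{N_{n,i}-1}\frac1j,$$

which differs from $\log N_{n,i}$ by a convergent sequence. The martingale $\sum_k(\mathbb 1\{I_{k+1}=i\}-q_{k,i})/N_{k,i}$ has variance at most

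$$\mathbb E\sum_k\mathbb 1\{I_{k+1}=i\}/N_{k,i}^2\le\pi^2/6,$$

so it converges almost surely. Hence $\log N_{n,i}-\sum_{k=K}^{n-1}\alpha_k\rho_{k,i}$ converges.

Next, $\log B_{k+1}-\log B_k=C_{I_{k+1}}(\boldsymbol\theta)/B_k+O(k^{-2})$. The martingale $\sum_k(C_{I_{k+1}}(\boldsymbol\theta)-\bar c_k)/B_k$ is bounded in $L^2$. Hence $\log B_n-\sum_{k=K}^{n-1}\alpha_k$ converges. Subtracting the two statements proves the lemma. ∎

## C Proof of Theorem 2

Set $m_k=0$ on forced rounds, whose total cost is $O(\sqrt n)$. Fix a sample path on which the shares converge to $\boldsymbol b$, the estimators converge, the conclusions of Lemma 1 and Theorem 1 hold, and

$$\sum_{k<n}\big(C_{I_{k+1}}(\boldsymbol\theta)-\bar c_k\big)\mathbb 1\{m_k=m\}=o(n),\qquad m=0,\dots,M.\tag{5}$$

Property (5) holds almost surely by the martingale strong law. The rest of the argument is deterministic. Write $W=W_{\boldsymbol b}$.

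### C.1 Proof of Lemma 2

By Lemma 1,

$$\mathrm{KL}(\boldsymbol v\|\boldsymbol w_t)-\mathrm{KL}(\boldsymbol v\|\boldsymbol w_s)=-\sum_{k=s}^{t-1}\alpha_k\big(\langle\boldsymbol v,\boldsymbol\rho_k\rangle-1\big)+o(1).\tag{6}$$

In statements about $[s,t]$, the term $o(1)$ tends to zero as $s\to\infty$, uniformly in $t\ge s$.

**Step 1: one turn.** For $\epsilon>0$, define the bounded Lipschitz functions

$$f_m(\boldsymbol w)=\frac{(D_m(\boldsymbol v)-\epsilon)_+}{D_m(\boldsymbol w)+\epsilon},\qquad f_0=0.$$

Assumption 2 places $\boldsymbol\theta$ outside the closure of $\mathrm{Alt}_m$. Thus $\mathrm{Alt}_m(\boldsymbol\theta^m_k)=\mathrm{Alt}_m$ for large $k$. The divergences and costs are uniformly continuous, so along non-forced rounds

$$\|\hat{\boldsymbol g}_k-\boldsymbol g(\boldsymbol\vartheta_k)\|_\infty\to0,\qquad\langle\boldsymbol w_k,\boldsymbol g(\boldsymbol\vartheta_k)\rangle-D_{m_k}(\boldsymbol w_k)\to0.$$

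The second limit uses the detection rule. Assumption 2 and compactness also give $\hat{\boldsymbol g}_k\ne\boldsymbol0$ for large $k$. Since $\langle\boldsymbol v,\boldsymbol g(\boldsymbol\vartheta_k)\rangle\ge D_{m_k}(\boldsymbol v)$, identity (2) yields

$$\langle\boldsymbol v,\boldsymbol\rho_k\rangle\ge f_{m_k}(\boldsymbol w_k)\qquad\text{for all large }k.\tag{7}$$

On forced rounds this is trivial.

**Step 2: averaging over turns.** Fix $m\in[M]$. By (5) and convergence of the shares,

$$A_k\triangleq\sum_{j<k}\bar c_j\big(\mathbb 1\{m_j=m\}-b_m\big)=o(k).$$

Let $a_k=f_m(\boldsymbol w_k)/B_k$. Since $\|\boldsymbol w_{k+1}-\boldsymbol w_k\|_1=O(1/k)$, we have $a_k=O(1/k)$ and $a_{k+1}-a_k=O(1/k^2)$. Summation by parts gives

$$\sum_{k=s}^{t-1}\alpha_k\big(\mathbb 1\{m_k=m\}-b_m\big)f_m(\boldsymbol w_k)=\sum_{k=s}^{t-1}(A_{k+1}-A_k)a_k=o(1)\big(1+\log(t/s)\big).\tag{8}$$

**Step 3: the sign of the drift.** The weighted AM–GM inequality gives

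$$\sum_mb_mf_m(\boldsymbol w)\ge\frac{\prod_{m:b_m>0}(D_m(\boldsymbol v)-\epsilon)_+^{b_m}}{\prod_{m:b_m>0}(D_m(\boldsymbol w)+\epsilon)^{b_m}}.$$

As $\epsilon\to0$, the numerator tends to $W(\boldsymbol v)>c$, and the denominator tends to $W(\boldsymbol w)$ uniformly. So we can fix $\epsilon,\kappa_0>0$ such that the ratio is at least $1+\kappa_0$ on $\{W\le c\}$.

Insert (7) and (8) into (6), and use $\sum_{k=s}^{t-1}\alpha_k\ge(c_{\min}/c_{\max})\log(t/s)$. The lemma follows with $\kappa=\kappa_0c_{\min}/(2c_{\max})$. ∎

### C.2 Completing the Proof

Let $W^*=\max_{\Delta_K}W$. If $\limsup_nW(\boldsymbol w_n)<W^*$, then Lemma 2 with $\boldsymbol v=\boldsymbol w^*$ makes $\mathrm{KL}(\boldsymbol w^*\|\boldsymbol w_t)$ negative for large $t$. Hence $\limsup_nW(\boldsymbol w_n)=W^*$.

Suppose that $\liminf_nW(\boldsymbol w_n)<W^*$. The simplex has finitely many faces, so we can choose

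$$\liminf_nW(\boldsymbol w_n)<c'<c<W^*$$

such that $c$ is not the maximum of $W$ on any face. There are then times $s_l\le t_l$, with $s_l\to\infty$, such that

$$W(\boldsymbol w_{s_l-1})>c,\qquad W(\boldsymbol w_k)\le c\ \ (s_l\le k\le t_l),\qquad W(\boldsymbol w_{t_l})\le c'.$$

Pass to a subsequence along which $\boldsymbol w_{s_l}\to\bar{\boldsymbol w}$. The step sizes vanish, so $W(\bar{\boldsymbol w})=c$. By the choice of $c$, some $\boldsymbol v'$ supported within the support of $\bar{\boldsymbol w}$ has $W(\boldsymbol v')>c$.

For $\lambda\in(0,1)$, put $\boldsymbol v_\lambda=(1-\lambda)\bar{\boldsymbol w}+\lambda\boldsymbol v'$. Concavity gives $W(\boldsymbol v_\lambda)>c$, so Lemma 2 implies

$$\limsup_l\mathrm{KL}(\boldsymbol v_\lambda\|\boldsymbol w_{t_l})\le\lim_l\mathrm{KL}(\boldsymbol v_\lambda\|\boldsymbol w_{s_l})=\mathrm{KL}(\boldsymbol v_\lambda\|\bar{\boldsymbol w}).$$

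The right side tends to zero as $\lambda\to0$. Pinsker's inequality now gives $\boldsymbol w_{t_l}\to\bar{\boldsymbol w}$, which contradicts $W(\boldsymbol w_{t_l})\le c'<c$.

Thus every limit point of $(\boldsymbol w_n)$ maximizes $W$, and $D_m(\boldsymbol w_n)\to\Gamma^*_m(\boldsymbol b)$ whenever $b_m>0$. Theorem 1 transfers this limit to $E_{m,n}$. ∎

## D Proof of Theorem 3

**IDS has both properties.** A minimizing vector $\boldsymbol g^m$ at an interior $\boldsymbol w$ is a supergradient of $D_m$. It therefore vanishes on ignored arms. At an interior rest point, $\sum_mb_m\boldsymbol g^m/D_m(\boldsymbol w)=\mathbf 1$. Taking the inner product with $\boldsymbol v\in\Delta_K$ gives $\sum_mb_mD_m(\boldsymbol v)/D_m(\boldsymbol w)\le1$, which proves efficiency.

**Reformulation of the converse.** Fix an interior $\boldsymbol w$. To each question differentiable at $\boldsymbol w$, attach the nonzero nonnegative vectors

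$$\boldsymbol y=\nabla D(\boldsymbol w),\qquad\boldsymbol z=\big(\sigma_i(\boldsymbol w)/w_i\big)_i.$$

For any finite family of such questions,

$$\mathbf 1\in\operatorname{cone}\{\boldsymbol z^m\}\quad\Longrightarrow\quad\mathbf 1\in\operatorname{cone}\{\boldsymbol y^m\}.\tag{9}$$

Indeed, $\sum_mb_m\boldsymbol z^m=\mathbf 1$ means that $\sum_mb_m\boldsymbol\sigma_m(\boldsymbol w)=\boldsymbol w$, which forces $\sum_mb_m=1$. Discard the zero shares. By efficiency, no direction tangent to the simplex has positive inner product with every $\boldsymbol y^m$. Gordan's theorem then gives a nontrivial nonnegative combination of the $\boldsymbol y^m$ that is a multiple of $\mathbf 1$, and this multiple is positive. The conclusion of (9) is the efficiency condition of Samuelson (1954). Both sides of (9) allow positive rescaling of each vector.

We use contrast questions as tests. For nonzero $\boldsymbol a\ge\boldsymbol0$ and small $\Delta>0$, ask whether $\langle\boldsymbol a,\boldsymbol\vartheta\rangle$ exceeds the fixed threshold $\langle\boldsymbol a,\boldsymbol\theta\rangle-\Delta$. Then

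$$D(\boldsymbol x)=\frac{\Delta^2}{2\sum_ia_i^2C_i/x_i},\qquad y_i\propto\frac{a_i^2C_i}{w_i^2}.$$

So every nonnegative direction $\boldsymbol y$ comes from a question that ignores the arms outside its support. In particular, relevance gives a *singleton* question with $\boldsymbol y=\boldsymbol z=\boldsymbol e_i$ for each $i$.

**Step 1: largest coordinates.** Suppose that $z_j=\max_iz_i$, and rescale so that $z_j=1$. Then $\mathbf 1$ is in the cone of $\boldsymbol z$ and the singletons $i\ne j$. By (9), $y_j=\max_iy_i$.

**Step 2: two-arm questions.** Fix an arm $k$ and any three other arms, labeled $1,2,3$. For $j\in\{1,2,3\}$ and $t\in[0,1)$, choose a contrast question with $\boldsymbol y=\boldsymbol e_j+t\boldsymbol e_k$. By relevance and Step 1, we can write

$$\boldsymbol z=\boldsymbol e_j+\phi_j(t)\boldsymbol e_k,\qquad0\le\phi_j(t)<1,\qquad\phi_j(0)=0.$$

Take one such question for each $j$, with parameter $t_j$.

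- If $\sum_j\phi_j(t_j)\le1$, apply (9) after adding the singletons outside $\{1,2,3\}$. The three $\boldsymbol y$-vectors must have coefficient one, so $\sum_jt_j\le1$.
- If $\sum_j\phi_j(t_j)\ge1$, apply (9) after adding all singletons except $k$. The three $\boldsymbol y$-vectors have coefficients at most one, so $\sum_jt_j\ge1$.

The contrapositives are

$$\sum_jt_j>1\Rightarrow\sum_j\phi_j(t_j)>1,\qquad\sum_jt_j<1\Rightarrow\sum_j\phi_j(t_j)<1.\tag{10}$$

Let $\{i,j,l\}=\{1,2,3\}$ and $r,s,t\in[0,1)$, with $r\ne s+t$. Choose $x\in(0,1)$ strictly between $1-r$ and $1-s-t$. Apply (10) to $(t_i,t_j,t_l)=(r,0,x)$ and to $(s,t,x)$. This shows that $\phi_i(r)-\phi_i(s)-\phi_j(t)$ has the sign of $r-s-t$.

Now divide $[0,r]$ into $n$ equal steps and sum. Whenever $r\ne nt$, the number $\phi_i(r)-n\phi_j(t)$ has the sign of $r-nt$. Fix $r>0$, let $t\downarrow0$, and use the integers $n$ just below and just above $r/t$. We obtain

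$$\phi_i(r)/r=\lim_{t\downarrow0}\phi_j(t)/t.$$

Hence the three functions are linear with a common slope, and (10) forces that slope to be one. So these test questions have $\boldsymbol z=\boldsymbol y$.

**Step 3: proof of (a).** Suppose that a question ignores arm $o$, so $y_o=z_o=0$. By Step 1, we may rescale so that both vectors have maximum one, attained at a common arm $j$.

Fix $k\notin\{o,j\}$ and $t\in[0,1)$ with $z_k+t\le1$. Add the test question with vector $\boldsymbol e_o+t\boldsymbol e_k$ and the singletons outside $\{o,j\}$. Omit singleton $k$ if $z_k+t=1$. The premise of (9) holds. In its conclusion, coordinates $j$ and $o$ force the coefficients of $\boldsymbol y$ and of $\boldsymbol e_o+t\boldsymbol e_k$ to be one. Therefore $y_k+t\le1$, with equality if $z_k+t=1$.

If $z_k>0$, take $t=1-z_k$. If $z_k=0$, let $t\uparrow1$. In both cases $y_k=z_k$. Thus $\boldsymbol\sigma(\boldsymbol w)$ and $\boldsymbol h(\boldsymbol w)$ are proportional probability vectors, and they coincide.

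**Step 4: proof of (b).** Rescale $\boldsymbol y$ and $\boldsymbol z$ as in Step 3. If $\boldsymbol z=\mathbf 1$, then Step 1 gives $\boldsymbol y=\mathbf 1$ and the claim is trivial.

Otherwise, take a contrast question with gradient direction $\mathbf 1-\boldsymbol z$. It ignores arm $j$, so (a) applies to it. Applying (9) to the two questions gives $\boldsymbol y+\lambda(\mathbf 1-\boldsymbol z)=\mathbf 1$ for some $\lambda\ge0$. Consequently,

$$\boldsymbol y-\langle\boldsymbol w,\boldsymbol y\rangle\mathbf 1=\lambda\big(\boldsymbol z-\langle\boldsymbol w,\boldsymbol z\rangle\mathbf 1\big).$$

Multiplying coordinatewise by $\boldsymbol w$ proves (b). ∎

## E Proofs of Theorem 4 and Corollary 1

Write $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol\theta)$. The definitions in Algorithm 2 give

$$x_{t,i}+1\le\frac1\gamma,\quad\|\boldsymbol u_t\|_1\le1+2K\gamma,\quad\sum_{s\le t}\boldsymbol u_s\le\boldsymbol X_t\le\boldsymbol C\circ\boldsymbol N_t,\quad\max(X_{t,i},N_{t,i})\le2t.\tag{11}$$

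**Step 1: a supermartingale for each arm.** Let $p_{t,i}$ be the probability that $J_t=i$, given the history after the pulls of round $t$ and before its turn is assigned. Since $x_{t+1,i}+1\ge(1-\gamma)(x_{t,i}+\mathbb 1\{J_t=i\}+1)$,

$$\mathbb E_t\Big[\frac{1-\gamma}{x_{t+1,i}+1}\Big]\le\frac1{x_{t,i}+1}\Big(1-\frac{p_{t,i}}{x_{t,i}+2}\Big).$$

Therefore

$$\frac{(1-\gamma)^{t-1}}{x_{t,i}+1}\exp\Big(\sum_{s<t}\frac{p_{s,i}}{x_{s,i}+2}\Big)$$

is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-\delta_0/2$, all $K$ of these processes stay below $2K/\delta_0$. Take logarithms, divide by $\gamma$, and use (11) and $-\log(1-\gamma)\le\gamma+\gamma^2$. This gives

$$\sum_{t\le T}\frac{p_{t,i}}{u_{t,i}}\le T(1+\varepsilon_T)\qquad\text{for all }i,T.\tag{12}$$

The bound holds however the pledges are chosen.

**Step 2: estimation error.** The mean of the first $N$ rewards of an arm deviates by more than $\sqrt{2\log(8KN^2/\delta_0)/N}$ with probability at most $\delta_0/(4KN^2)$. A union bound shows that, with probability at least $1-\delta_0/2$,

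$$|\hat\mu_{t,i}-\mu_i|\le r_{t,i}\qquad\text{for all }t,i.\tag{13}$$

Assume (12) and (13) from now on.

At least one of $\hat{\boldsymbol\theta}_t$ and $\boldsymbol\vartheta^m_t$ lies in the closure of $\mathrm{Alt}_m$. Call it $\boldsymbol\vartheta$. The triangle inequality and (13) give $\boldsymbol g^m_t\ge\boldsymbol g(\boldsymbol\vartheta)$, so

$$\langle\boldsymbol v,\boldsymbol g^m_t\rangle\ge D_m(\boldsymbol v)\qquad\text{for all }\boldsymbol v\in\Delta_K.\tag{14}$$

For an upper bound, first note that $\|\boldsymbol\mu(\hat{\boldsymbol\theta}_t)-\hat{\boldsymbol\mu}_t\|_{\boldsymbol u_t}\le\|\boldsymbol r_t\|_{\boldsymbol u_t}$. The set $\mathrm{Alt}_m(\hat{\boldsymbol\theta}_t)$ either equals $\mathrm{Alt}_m$ or contains $\boldsymbol\theta$. In both cases,

$$\|\boldsymbol\mu(\boldsymbol\vartheta^m_t)-\hat{\boldsymbol\mu}_t\|_{\boldsymbol u_t}\le\sqrt{D_m(\boldsymbol u_t)}+\|\boldsymbol r_t\|_{\boldsymbol u_t}.$$

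Hence

$$\sqrt{\langle\boldsymbol u_t,\boldsymbol g^m_t\rangle}\le\sqrt{D_m(\boldsymbol u_t)}+3\|\boldsymbol r_t\|_{\boldsymbol u_t}.\tag{15}$$

Using (11) and $u_{1,i}=2\gamma$,

$$\sum_{t\le T}\|\boldsymbol r_t\|^2_{\boldsymbol u_t}\le L_T\sum_i\sum_{t\le T}\frac{u_{t,i}}{\sum_{s\le t}u_{s,i}}\le KL_T\log\frac{eT}\gamma=\frac{R_T^2}9.\tag{16}$$

The function $D_m$ is superadditive and nondecreasing, so (11) gives $\sum_{t\le T}D_m(\boldsymbol u_t)\le Z_{m,T}$. Minkowski's inequality applied to (15) now yields

$$\sum_{t\le T}\langle\boldsymbol u_t,\boldsymbol g^m_t\rangle\le\big(\sqrt{Z_{m,T}}+R_T\big)^2.\tag{17}$$

**Step 3: proof of (a).** The selection rule gives $p_{t,i}/u_{t,i}\ge\sum_mb_mg^m_{t,i}/\langle\boldsymbol u_t,\boldsymbol g^m_t\rangle$. Average (12) with weights $v_i$ and use (14):

$$\sum_mb_mD_m(\boldsymbol v)\sum_{t\le T}\frac1{\langle\boldsymbol u_t,\boldsymbol g^m_t\rangle}\le T(1+\varepsilon_T).$$

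By Cauchy–Schwarz and (17), the inner sum is at least $T^2/(\sqrt{Z_{m,T}}+R_T)^2$. This proves (3).

**Step 4: proof of (b).** Let $\lambda_t=\min_m\langle\boldsymbol u_t,\boldsymbol g^m_t\rangle$, and let $\mathcal T_S$ be the rounds up to $T$ taken by members of $S$. Average (12) with a design attaining $\Gamma_S$. By (14), $\Gamma_S\sum_{t\in\mathcal T_S}1/\lambda_t\le T(1+\varepsilon_T)$. Cauchy–Schwarz then gives

$$\Gamma_ST_S^2\le T(1+\varepsilon_T)\sum_{t\in\mathcal T_S}\lambda_t.\tag{18}$$

For $S=[M]$, combining (18) with (17) proves the first claim.

For general $S$, (11) gives $\min_mD_m(\boldsymbol u_t)\le(1+\varepsilon_T)\Gamma$. By (15), (16) and Minkowski's inequality,

$$\Big(\sum_{t\in\mathcal T_S}\lambda_t\Big)^{1/2}\le\sqrt{(1+\varepsilon_T)\Gamma T_S}+R_T.$$

Put $a=(1+\varepsilon_T)\sqrt{T\Gamma/\Gamma_S}$. Then (18) implies $T_S\le a(\sqrt{T_S}+R_T/\sqrt\Gamma)$, and hence $\sqrt{T_S}\le a+R_T/\sqrt\Gamma$. ∎

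**Proof of Corollary 1.** For a fixed count vector $\boldsymbol N$, the standardized errors of the means of the first $N_i$ rewards form a standard Gaussian vector. Its norm exceeds $\sqrt K+\sqrt{2x}$ with probability at most $e^{-x}$. Take $x=\ell+\sum_i\log(2N_i^2)$ and sum over $\boldsymbol N$. With probability at least $1-\delta$, for all $T$,

$$\|\boldsymbol\mu-\hat{\boldsymbol\mu}_T\|_{\boldsymbol C\circ\boldsymbol N_T}\le\sqrt{K/2}+\sqrt{\ell+KL_T}\le\sqrt\ell+2\sqrt{KL_T}.$$

The set (4) then always contains $\boldsymbol\theta$, so every announced answer is correct.

On the event (13), the same norm is at most $\sqrt{KL_T}$. Since $R_T>3\sqrt{KL_T}$, the set (4) contains $\boldsymbol\theta$ and excludes $\mathrm{Alt}_m$ once $\sqrt{Z_{m,T}}\ge\sqrt\ell+R_T$. By Theorem 4(b), everyone has announced once

$$T\Gamma\ge(1+\varepsilon_T)\big(\sqrt\ell+2R_T\big)^2.$$

For $\gamma=\ell^{-1/2}$ and $T$ of order $\ell$, we have $\varepsilon_T\to0$ and $R_T=O(\log\ell)$. The condition therefore holds at some deterministic $T=(1+o(1))\ell/\Gamma$. At that round, the total cost is at most $(1+2K\gamma)T+\sum_iC_i=(1+o(1))\ell/\Gamma$, and Theorem 4(b) gives $T_S\le(1+o(1))\ell/\Gamma_S$. ∎
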